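# Ordering and Funding the Safeguards of an Attack Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a defender who chooses both the security investments on an acyclic attack graph and the order of the safeguards within each of its series links. Compromise probabilities decay exponentially with investment, at node-specific rates, and losses accumulate along the attacker's path. Given a tolerance $\ell$ on the expected loss, let $B^*$ be the least budget that meets it. We first show that computing $B^*$ is NP-hard even for one link. Our main result is an algorithm that, on every such graph, spends at most $2B^*$ and has expected loss at most $(4/3+\epsilon)\ell$. It runs in polynomial time for each fixed $\epsilon>0$. Assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, the factor $2$ is an exact threshold: with any smaller constant, no polynomial-time algorithm can guarantee even a loss of $2^{N^{1-\epsilon}}\ell$ on inputs of length $N$. Under the same assumptions, no constant budget factor allows such an algorithm to meet the tolerance exactly. On series-parallel graphs, and more generally at bounded treewidth, we obtain loss $(1+\epsilon)\ell$ with no additional budget.

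## I. Introduction

An attacker who wants to reach a critical asset of a Cyber-Physical System (CPS) must usually defeat several safeguards in turn, such as a gateway, an authentication service, and a message filter. These safeguards are assets too, and compromising one causes a loss even if the attack stops there. They also differ in how much they gain from additional spending. A designer who can choose their order therefore faces a conflict. A safeguard that is cheap to strengthen protects the most assets when it comes first, but it is then the most exposed.

Oruganti, Naghizadeh, and Ahmed [1] analyze an attack graph game with both features. One of their design interventions adds a node in series, and they compare placing it before and after an existing node. This suggests a general question: *if the nodes of each series link may be rearranged, how should the orders and the investments be chosen together?* For fixed orders, the investments solve a convex program. For fixed investments, the orders are found by sorting. In this paper we study the joint problem.

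### A. Contributions and paper overview

An $(\alpha,\beta)$-approximation is a polynomial-time algorithm that spends at most $\alpha$ times the optimal budget and exceeds the loss tolerance by a factor of at most $\beta$. Throughout, $\epsilon\in(0,1)$ is a fixed constant.

*1) Ordering a series link:* In Section III, we show that some optimal order merges two sorted lists. The funded nodes are sorted by sensitivity, and the others by a loss index. Finding the optimum is nevertheless NP-hard (Proposition 1). We then reduce a link to a polynomial-size list of near-optimal designs.

*2) Ordering the links of a network:* In Section IV, we give a $(1,1+\epsilon)$-approximation for graphs of bounded treewidth (Proposition 2). For arbitrary acyclic graphs we give a $(2,4/3+\epsilon)$-approximation, and more generally an $(\alpha,1+O(1/\alpha))$-approximation for each fixed $\alpha\ge2$ (Proposition 3). These factors are independent of the depth of the graph and of the node attributes.

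*3) Limits of efficient design:* In Section V, we assume the Unique Games Conjecture (UGC) and $\mathrm P\neq\mathrm{NP}$. We show that on general graphs no constant $\alpha<2$ is achievable, even with a nearly exponential $\beta$ (Proposition 4). Moreover, no constant $\alpha$ is achievable with $\beta=1$ (Proposition 5).

### B. Related work

The closest work is [1], whose model we use. It treats the two placements of one added node through closed-form losses and numerical comparisons. The earlier models in [2], [3] have equal sensitivities, in which case the ordering problem reduces to sorting (Section III-A). Agnarsson, Greenlaw, and Kantabutra [4] arrange given penetration costs and prizes on a tree. Their defender makes no investments, and their problem on a path is also solved by sorting. Tan, Chin, and Ling [5] obtain index policies for an adaptive *attacker* on a fixed series-parallel graph. We know of no earlier approximation guarantee or hardness result for the problem considered here.

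Our methods draw on scheduling. The index rule of Lemma 1 is classical in sequential testing [6]. Sequencing with controllable processing times [7], [8] also couples an order with continuous spending, but for a weighted completion time objective. For the discrete time-cost tradeoff problem, Skutella [9] gives bicriteria approximations. These lose a constant factor in path length, whose analogue here is the *logarithm* of the loss. Hardness for that problem comes from Vertex Cover [10] and DAG Vertex Deletion [11], and we reduce from the same two problems. Our main algorithm uses the known reduction of monotone two-variable constraints to a minimum cut [12], [13]. Its new ingredient is the inequality of Lemma 5, which makes that reduction applicable.

## II. The Security Game Framework

### A. The attack graph and its links

As in [1], the system is a directed acyclic graph with a set of entry nodes and a target $g$. Every node lies on a path from an entry node to $g$. A node $i\neq g$ has a stand-alone loss $L_i\ge0$, a default compromise probability $p_i\in(0,1]$, and a sensitivity $\kappa_i\geq1$. An investment $x_i\ge0$ lowers its compromise probability to
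$$q_i=p_ie^{-y_i},\qquad y_i=\kappa_ix_i .$$
We call $y_i$ the *protection* of $i$ and $c_i=1/\kappa_i$ its *unit cost*. The node is *funded* if $y_i>0$. The target cannot be funded, and we absorb its compromise probability into its loss $L_g>0$.

The input partitions the non-target nodes into $m$ *links*. A link is a path that is entered only at its first node and left only at its last. The defender may permute the nodes within each link, and a node that cannot be moved forms a link by itself. Contracting the links gives the *link graph* $\mathcal H$. We write $\mathrm{Succ}(v)$ for the immediate successors of $v$ in $\mathcal H$.

### B. The design problem

A *design* $d$ of a link consists of an order $\preceq$ and protections $y_i$. Its *internal loss*, *breach probability*, and *cost* are
$$A=\sum_jL_j\prod_{i\preceq j}q_i,\qquad Q=\prod_iq_i=Pe^{-Y},\qquad C=\sum_ic_iy_i, \tag{1}$$
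where $P=\prod_ip_i$ and $Y=\sum_iy_i$. A design of the network specifies a design of every link, and its cost is the sum of their costs.

The attacker observes the design and selects a path of maximum expected loss. Define
$$V_g=L_g,\qquad V_v=A_v+Q_v\max_{u\in \mathrm{Succ}(v)}V_u. \tag{2}$$
The *loss* of the design is the maximum of $V_v$ over the entry links. For fixed orders, this is the objective of [1].

The input also contains a tolerance $\ell>0$, and $B^*$ denotes the minimum cost of a design with loss at most $\ell$. All data are rational and written in binary, with total length $N$.

**Definition 1.** An *$(\alpha,\beta)$-approximation* is a polynomial-time algorithm that returns a design of cost at most $\alpha B^*$ and loss at most $\beta\ell$.

**Remark 1 (Precision).** We describe our algorithms in real arithmetic. If $e^\delta$ in Appendix I is chosen rational and $\mu$ in Section IV is rounded up slightly to a rational, only the logarithms in costs and investments need to be approximated. Rounding investments up, polynomially many bits keep the total excess cost below $\epsilon/\max_i\kappa_i$. Withdrawing this amount (or everything, if less was invested) removes the excess and multiplies the loss by at most $e^\epsilon$.

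## III. Ordering a Series Link

This section concerns one link with $n$ nodes. Let $\underline c=\min_ic_i$. The proofs are in Appendix I.

### A. The structure of optimal orders

Define the *index* of node $i$ by
$$\rho_i=\frac{q_iL_i}{1-q_i},$$
with $\rho_i=0$ if $L_i=0$, and $\rho_i=\infty$ if $L_i>0$ and $q_i=1$. The *default index* $r_i$ is the value of $\rho_i$ at $y_i=0$. Note that $\rho_i\le r_i$.

**Lemma 1 (Index rule, cf. [6]).** *For fixed protections, every order with nondecreasing indices minimizes $A$.*

Number the nodes so that $r_1\le\dots\le r_n$. We call this the *default order*, and write $A^0$ for its internal loss without investment. Since $Y\le C/\underline c$, every design satisfies
$$A\ge sA^0,\qquad Q\ge sP,\qquad\text{where } s=e^{-C/\underline c}. \tag{3}$$
If all sensitivities are equal, both bounds are attained by using the default order and funding only its first node. The ordering problem is thus a consequence of heterogeneous sensitivities.

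**Example 1.** Let $w$ and $f$ have attributes $(p,L,\kappa)$ equal to $(1/\Omega,\Omega,1)$ and $(1,\Omega,\kappa)$, with $\Omega,\kappa>1$. Without investment, the order $(w,f)$ has internal loss $2$, and $(f,w)$ has internal loss $\Omega+1$. At cost $C$, the first order has internal loss at least $e^{-C}$, while the second attains $(\Omega+1)e^{-\kappa C}$. Either order can therefore be arbitrarily worse than the other. In effect, moving $f$ to the front carries a fixed charge of about $\kappa^{-1}\ln\Omega$.

Call a design *sorted* if

1. its nodes appear in the lexicographic order of $(\rho_i,i)$, and
2. no funded node is preceded by a more sensitive node, or by a funded node of equal sensitivity.

**Lemma 2 (Sorted designs).** *For every design $d$ there is a sorted design $d'$ with $Y(d')=Y(d)$, $A(d')\le A(d)$, and $C(d')\le C(d)$. If all protections in $d$ are multiples of some $\delta>0$, the same can be required of $d'$.*

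In a sorted design, the unfunded nodes keep their default order and the funded nodes have strictly increasing sensitivities. What remains is to decide which nodes to fund and how far forward to move them.

**Proposition 1.** *Given an instance and a rational $B$, deciding whether $B^*\le B$ is NP-hard, even if the graph consists of one link followed by the target.*

### B. Reducing a link to a list of designs

Define the *excess cost* of a design as $E=C-\underline cY$. To *top up* a design is to add protection at a most sensitive node. Topping up leaves $E$ unchanged and does not increase $A$.

**Lemma 3 (Link reduction).** *Fix $\epsilon$. Given a link and a rational $a>0$, one can compute in polynomial time a list $\mathcal D(a)$ of designs with the following properties. Every member has internal loss at most $(1+\epsilon)a$. For every design $d$ with $A(d)\le a$, some $d'\in\mathcal D(a)$ satisfies*
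$$Y(d')\le Y(d),\qquad E(d')\le E(d).$$

Intuitively, a dynamic program can scan the default order and occasionally pull a node forward to fund it. It cannot afford to remember all the nodes it has pulled, so it remembers only the last few. A forgotten node is charged again when the scan reaches it. By then the node is behind so much protection that the additional charge is small.

## IV. Ordering the Links of a Network

We now combine designs of individual links. The proofs are in Appendix II.

### A. Loss labels

Choose an integer $J=O(m/\epsilon)$ such that $\gamma=J/(J-1)$ satisfies $\gamma^{2m+1}\le1+\epsilon$. Let $\tau=\epsilon\ell$, let $\Lambda$ be the sum of all losses including $L_g$, and put
$$\mathcal U=\{\tau\gamma^j:\ j=0,1,\dots\}\cap[0,(1+\epsilon)(\Lambda+\tau)].$$
This set has polynomial size. A *labeling* assigns a number $U_v\in\mathcal U$ to each vertex of $\mathcal H$. It is *admissible* if $U_g\ge L_g$ and $U_v\le(1+\epsilon)^2\ell$ for every entry link. We write $M_v=\max_{u\in\mathrm{Succ}(v)}U_u$.

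**Lemma 4 (Labels).**

*(a) Every design of loss at most $\ell$ has an admissible labeling with $A_v+Q_vM_v\le U_v/\gamma$ for all links $v$.*

*(b) Let $b\geq1$. If a design and an admissible labeling satisfy $A_v/b+Q_vM_v\le U_v$ for all links $v$, the design has loss at most $b(1+\epsilon)^2\ell$.*

By part (b), relative errors in internal losses do not compound along a path. Errors in breach probabilities would compound, and we avoid them by topping up.

### B. Series-parallel graphs

**Proposition 2.** *For fixed $\epsilon$ and $k$, there is a $(1,1+\epsilon)$-approximation for instances whose link graph, viewed as an undirected graph, has treewidth at most $k$. This includes all series-parallel attack graphs.*

### C. General graphs

The cost of achieving $A+QM\le U$ on a link depends jointly on $U$ and $M$. We separate it into two payments. The first controls the internal loss and depends only on $U$. The second controls the breach probability, which does not depend on the order.

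Fix $\alpha\ge2$ and let
$$\mu=\max_{0\le t\le1}t^{\alpha-1}(1-t)=\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}.$$
For a link and $U>0$, let $F(U)$ be the minimum cost of a design with internal loss at most $U$, and let
$$\phi(U)=U-(1-\mu)\min\{U,A^0\}.$$
The function $\phi$ is positive and increasing. We write $[z]_+=\max\{z,0\}$.

**Lemma 5 (Separation).** *If $U,M>0$ and a design of cost $C$ satisfies $A+QM\le U$, then*
$$F(U)+\underline c\left[\ln\frac{PM}{\phi(U)}\right]_+\le\alpha C. \tag{4}$$

The function $F$ can be far from convex, even as a function of $\ln U$ (Example 1). This causes no difficulty, because a minimum cut can accommodate arbitrary functions of a single label.

**Algorithm 1: Joint ordering and investment**

1. For each link $v$ and each $U\in\mathcal U$, choose a design $d_v(U)$. If $U\ge A_v^0$, use the default order without investment. Otherwise use a cheapest member of $\mathcal D_v(U)$. Let $\hat F_v(U)$ be its cost.
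2. Over admissible labelings and auxiliary variables $W_v\in P_v\,\mathcal U\cup\phi_v(\mathcal U)$, solve
$$\begin{gathered}\min\ \sum_v\Big(\hat F_v(U_v)+\underline c_v\ln W_v-\underline c_v\ln\phi_v(U_v)\Big)\\ \text{s.t.}\quad W_v\ge\phi_v(U_v),\qquad W_v\ge P_vU_u\quad(u\in\mathrm{Succ}(v)).\end{gathered}\tag{5}$$
3. On each link $v$, use $d_v(U_v)$, topped up by protection $\ln\big(W_v/\phi_v(U_v)\big)$.

**Proposition 3.** *For fixed $\alpha\ge2$ and $\epsilon$, Algorithm 1 runs in polynomial time on every acyclic attack graph. Its design has cost at most $\alpha B^*$ and loss at most $(1+\epsilon)^3\ell/(1-\mu)$. After rescaling $\epsilon$, it is an*
$$\Big(\alpha,\ \frac1{1-\mu}+\epsilon\Big)\text{-approximation}.$$
*In particular, $\alpha=2$ gives a $(2,4/3+\epsilon)$-approximation.*

For $\alpha=3$ the loss factor is $27/23+\epsilon$. In general, $\mu\le1/\alpha$.

## V. Limits of Efficient Design

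Algorithm 1 pays separately for two effects that a single investment may achieve together. The next result shows that the resulting factor of two reflects the difficulty of the problem. The proofs are in Appendix III.

**Proposition 4.** *Fix $1\le\alpha<\alpha'$ and $\epsilon$. An $(\alpha,2^{N^{1-\epsilon}})$-approximation yields a polynomial-time $\alpha'$-approximation for minimum Vertex Cover. This holds even for instances whose links have at most two nodes and whose depth and sensitivities are bounded in terms of $\alpha$ and $\alpha'$.*

Under the UGC, Vertex Cover is NP-hard to approximate within any constant below $2$ [15]. Without the UGC, it is NP-hard to approximate within $1.36$ [16].

Some slack in the loss is also needed. In *DAG Vertex Deletion* with parameter $k$, one seeks a smallest vertex set that meets every $k$-vertex directed path of a given acyclic graph. Under the UGC, for every $k\ge2$, this is NP-hard to approximate within any constant below $k$ [11].

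**Proposition 5.** *Fix $\alpha\geq1$. An $(\alpha,1)$-approximation, even for instances whose links have at most two nodes, yields a polynomial-time $8\alpha$-approximation for DAG Vertex Deletion for every $k\ge2$.*

**In summary,** assume the UGC and $\mathrm P\ne\mathrm{NP}$, and consider constants $\alpha,\beta\ge1$ on general acyclic graphs. A budget factor $\alpha$ is achievable with some loss factor if and only if $\alpha\ge2$. A loss factor $\beta$ is achievable with some budget factor if and only if $\beta>1$.

**Remark 2.** Two recent preprints announce proofs of the UGC [17] and of the factor-two hardness of Vertex Cover [18]. Given those results, the summary above needs only $\mathrm P\ne\mathrm{NP}$. We have not verified them, and Propositions 1–5 do not use them.

## VI. Conclusion and Future Work

We studied the joint choice of safeguard orders and security investments. The problem is NP-hard on one link but has an approximation scheme at bounded treewidth. On arbitrary acyclic graphs, twice the optimal budget suffices to come within $4/3+\epsilon$ of the loss tolerance in polynomial time. Under the UGC and $\mathrm P\neq\mathrm{NP}$, no smaller constant budget factor gives any constant guarantee. We do not know whether $4/3$ is the best loss factor at $\alpha=2$, or whether a single link admits a scheme that is also polynomial in $1/\epsilon$. Another direction is to allow precedence constraints within a link.

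## Appendix I: Proofs for Section III

### A. Proof of Lemma 1

Exchanging adjacent nodes affects only their own two terms in $A$. Placing $i$ immediately before $j$ is no worse than the reverse exactly when
$$q_iL_i(1-q_j)\le q_jL_j(1-q_i).$$
Suppose $\rho_i\le\rho_j$. If $L_i=0$ or $q_j=1$, the left side vanishes. Otherwise $\rho_j<\infty$, so $q_i<1$, and the inequality is equivalent to $\rho_i\le\rho_j$. Any order can be transformed into any given order with nondecreasing indices by such exchanges. ∎

### B. Proof of Lemma 2

Consider the designs with total protection $Y(d)$ and internal loss at most $A(d)$. For the second assertion, also require all protections to be multiples of $\delta$. This set is nonempty and compact. Choose a member of minimum cost and, subject to that, with the fewest funded nodes. By Lemma 1 we may reorder it to satisfy condition 1.

If a funded node $j$ is preceded by $i$, transferring all of $y_j$ to $i$ preserves $Y$ and increases no term of $A$. The transfer lowers the cost if $\kappa_i>\kappa_j$. If $i$ is funded and $\kappa_i=\kappa_j$, it preserves the cost and lowers the number of funded nodes. Both contradict our choice, so condition 2 holds. ∎

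### C. Proof of Proposition 1

We reduce from Subset Sum, with positive integers $s_1,\dots,s_n$ and a positive target $t\le\Sigma=\sum_is_i$. Put
$$\nu=\frac1{2n+1},\qquad R=64^{(n+2)(2n+1)},\qquad\omega=\frac1{4R\,64^{n+1}},\qquad\eta=\frac{\omega^{2n+2}}{\Sigma^3}.$$
Let $b_i=1+\eta s_i$ and $b_0=1+\eta t$. The link consists of *walls* $w_1,\dots,w_{2n+1}$ and nodes $f_1,\dots,f_n$. In the following table, $1\le i\le n$.

| Node | $p$ | $L$ | Unit cost |
|---|---|---|---|
| $w_{2i-1}$ | $\omega$ | $64^i\,\omega^{-(2i-1)}$ | $1-(2i-2)\nu$ |
| $f_i$ | $b_i^{-2}$ | $(16b_i^{4(n-i)+3}-7)\,64^i\,\omega^{-(2i-1)}$ | $1-(2i-1)\nu$ |
| $w_{2i}$ | $\omega$ | $7\cdot64^i\,\omega^{-2i}$ | $1$ |
| $w_{2n+1}$ | $\eta^3$ | $64^{n+1}\omega^{-2n}\eta^{-3}$ | $\nu$ |

Set $\ell=1/\nu$ and $L_g=64^{n+1}\omega^{-2n}\eta^{-3}b_0^{-2}\prod_{i=1}^nb_i^2$. All these numbers have polynomial bit length.

For $S\subseteq\{1,\dots,n\}$, define an order $\sigma_S$ as follows. The walls appear in numerical order. For $i\in S$, the node $f_i$ lies between $w_{2i-1}$ and $w_{2i}$. The other $f_i$ follow the last wall, in default order.

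*Step 1: the cost of $\sigma_S$.* Divide the order into segments that begin at the odd-numbered walls and at the $f_i$ with $i\in S$. Include the target in the last segment. The first node of a segment has the lowest unit cost in it, which we denote by $c^{(j)}$. Let $\pi_j=c^{(j)}-c^{(j+1)}$, with a zero after the last segment. The $\pi_j$ are positive and sum to $1$.

Let $D_j$ be the contribution of segment $j$ to the loss without investment, and let $Y_j$ be the total protection up to the end of that segment. The cost is at least $\sum_j\pi_jY_j$. By the weighted AM–GM inequality, the loss is at least
$$\sum_jD_je^{-Y_j}\ge\prod_j\big(D_je^{-Y_j}/\pi_j\big)^{\pi_j}.$$
Meeting the tolerance therefore costs at least
$$B_S=\sum_j\pi_j\ln\frac{D_j}{\pi_j\ell}. \tag{6}$$
If the ratios $D_j/(\pi_j\ell)$ are at least $1$ and increasing, this cost is attained by funding only first nodes and taking $e^{Y_j}$ equal to these ratios. (This is the series reduction of [1, Lemma 3] in logarithmic form.)

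Write $\Pi_i=\prod_{j\in S,\,j<i}b_j^{-2}$ and $b_S=\prod_{i\in S}b_i$. The segments are as follows.

| Segment | $\pi_j$ | $D_j/(\pi_j\ell)$ |
|---|---|---|
| $w_{2i-1},w_{2i}$ for $i\notin S$ | $2\nu$ | $4\cdot64^i\,\Pi_i$ |
| $w_{2i-1}$ for $i\in S$ | $\nu$ | $64^i\,\Pi_i$ |
| $f_i,w_{2i}$ for $i\in S$ | $\nu$ | $16\cdot64^i\,\Pi_i\,b_i^{4(n-i)+1}$ |
| last | $\nu$ | $64^{n+1}(b_S^{-2}+b_0^{-2}+\zeta_S)$ |

Here $0\le\zeta_S\le n\eta^3$ accounts for the $f_i$ after the last wall. All the powers and products of the $b_i$ in this table lie in $[0.9,1.1]$. The ratios are thus increasing and lie in $[1,64^{n+2}]$, so $B_S$ is the optimal cost for $\sigma_S$.

We have $2\sum_{i=1}^n\ln\Pi_i=-4\sum_{i\in S}(n-i)\ln b_i$. Hence (6) gives
$$B_S=B_0+\nu\ln\Big(\cosh\ln\frac{b_S}{b_0}+\frac{b_0b_S\zeta_S}2\Big),$$
where $B_0=\nu\big(2\sum_{i=1}^n\ln(4\cdot64^i)+\ln(2\cdot64^{n+1}/b_0)\big)$. Since $\ln(b_S/b_0)=\eta(\sum_{i\in S}s_i-t)+O(\eta^2\Sigma^2)$, we obtain
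$$B_S=B_0+\frac{\nu\eta^2}2\Big[\Big(\sum_{i\in S}s_i-t\Big)^2+O(\eta\Sigma^3)\Big], \tag{7}$$
with an absolute implied constant.

*Step 2: some $\sigma_S$ is optimal.* By Lemma 2, there is a sorted optimal design. Its cost is at most $\ln 64^{n+2}$ by Step 1, so $e^Y\le R$. The index of $w_k$ therefore lies in
$$\big[\omega^{-(k-1)}/R,\ \ \omega^{-k}/(2R)\big].$$
These intervals are disjoint and increasing, so the walls appear in numerical order.

The index of $f_i$ is at least $\omega^{-(2i-1)}/R$, so $f_i$ follows $w_{2i-1}$. Its default index is at least $1/(2\eta\Sigma)$, which exceeds the index of every wall. Thus an unfunded $f_i$ follows the last wall. A funded $f_i$ precedes $w_{2i+1}$, because that wall is more sensitive.

Suppose a funded $f_i$, with protection $y$, follows $w_{2i}$. It then immediately precedes $w_{2i+1}$. Exchange these two nodes and transfer $y$ to $w_{2i+1}$. After factoring out $e^{-y}$, this exchanges an unfunded $f_i$ with a wall of smaller index, so the loss does not increase. The cost strictly decreases, a contradiction.

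Hence $B^*=\min_SB_S$. Since $\eta\Sigma^3=\omega^{2n+2}$, the error term inside the brackets in (7) is less than $1/4$ for all large $n$. Comparing $B^*$ with a rational within $\nu\eta^2/16$ of $B_0+\nu\eta^2/4$ therefore decides the Subset Sum instance. ∎

### D. Proof of Lemma 3

Choose $\delta>0$ and an integer $K\geq1$, depending only on $\epsilon$, with
$$(1+\delta)(e^\delta+\delta)+\delta\le1+\epsilon,\qquad \frac{e^{-\delta K}}{1-e^{-\delta}}\le\delta .$$
Let $\bar Y$ be the least nonnegative multiple of $\delta$ with $e^{-\bar Y}\sum_iL_i\le\delta a$. The integer $\bar Y/\delta$ is polynomially bounded.

*Step 1: rounding.* Let $A(d)\le a$. By Lemma 2 we may assume that $d$ is sorted. Let $i_1,\dots,i_t$ be its funded nodes in order, and put $Y_j=y_{i_1}+\dots+y_{i_j}$. With $c_{i_{t+1}}:=\underline c$, summation by parts gives
$$E=\sum_{j=1}^t(c_{i_j}-c_{i_{j+1}})Y_j,$$
and all coefficients are nonnegative. Replace each $Y_j$ by $\min\{\delta\lfloor Y_j/\delta\rfloor,\bar Y\}$. This increases neither $Y$ nor $E$. Each term of $A$ either grows by a factor of at most $e^\delta$ or becomes at most $L_ie^{-\bar Y}$.

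Apply Lemma 2 again. We obtain a sorted design $\bar d$, with protections that are multiples of $\delta$, such that
$$Y(\bar d)\le\min\{Y(d),\bar Y\},\qquad E(\bar d)\le E(d),\qquad A(\bar d)\le(e^\delta+\delta)a. \tag{8}$$

*Step 2: scripts.* A *script* consists of the moves $\mathrm{pass}(1),\dots,\mathrm{pass}(n)$, in this order, interleaved with moves $\mathrm{fund}(i,y)$. We require that:

- each $y$ is a positive multiple of $\delta$, and their sum is at most $\bar Y$;
- $\mathrm{fund}(i,y)$ precedes $\mathrm{pass}(i)$;
- successive funded nodes have strictly increasing sensitivities.

A script defines a design. Each node is placed at its fund move, with the stated protection, or at its pass move if it has no fund move.

The *state* before a move is $(k,S,Y)$. Here $k$ is the number of passes made, $S$ is the set of the last $K$ funded nodes (all of them, if there are fewer), and $Y$ is the protection used so far. The state determines the permitted moves and the states they lead to. Put
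$$\tilde Q=e^{-Y}\prod_{i\in\{1,\dots,k\}\cup S}p_i .$$
Charge $L_ip_ie^{-y}\tilde Q$ for $\mathrm{fund}(i,y)$. Charge $L_ip_i\tilde Q$ for $\mathrm{pass}(i)$ if $i\notin S$, and nothing if $i\in S$.

All nodes in $\{1,\dots,k\}\cup S$ have already been placed. Thus $\tilde Q$ is at least the product of $q_i$ over the placed nodes. It follows that *the total charge of any script is at least the internal loss of its design.*

*Step 3: $\bar d$ has a script of charge at most $(1+\delta)A(\bar d)$.* Give $\mathrm{pass}(i)$ the key $(r_i,i)$. For each funded node of $\bar d$, give $\mathrm{fund}(i,y_i)$ the key $(\rho_i,i)$. Sort the moves lexicographically, placing a fund move first when keys are equal. Since $\rho_i\le r_i$ and $\bar d$ is sorted, the result is a script whose design is $\bar d$.

Now let $i_1,\dots,i_t$ denote the funded nodes of $\bar d$. Let $Q_j$ be the product of the $q_i$ up to and including $i_j$, with $Q_0=1$. *Phase $j$* consists of the moves after the $j$th fund move, up to and including the next fund move. Phase $0$ begins at the start of the script, and phase $t$ runs to its end.

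Let $G_j$ be the set of nodes $i_h$ with $h\le j-K$ that have not been passed when phase $j$ begins. At that moment,
$$\tilde Q=Q_j\Big/\prod_{i\in G_j}p_i .$$
Passing a member of $S$ incurs no charge and does not change $\tilde Q$. Every other move of the phase either places a new node or passes a member of $G_j$. Regard a move of the latter kind as placing an unfunded *copy* of that member. The charge of the phase then equals the initial $\tilde Q$ times the internal loss of a sequence of new nodes and copies. This sequence has nondecreasing indices.

Append copies of the remaining members of $G_j$, in the order of their passes. This does not decrease the internal loss, and the indices remain nondecreasing. By Lemma 1, any rearrangement now gives an upper bound on the charge. Put all the copies first, in the order in which their originals were funded, followed by the new nodes in their existing order.

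In this arrangement the copies cancel the denominator of $\tilde Q$, so each new node contributes exactly its term in $A(\bar d)$. The copy of $i_h$ contributes
$$\frac{L_{i_h}Q_j}{\prod_{h'>h,\ i_{h'}\in G_j}p_{i_{h'}}}\le L_{i_h}Q_h\,e^{-\delta(j-h)},$$
because $Q_j\le Q_h\prod_{h<h'\le j}(p_{i_{h'}}e^{-\delta})$. Summing over all phases, the total charge is at most
$$A(\bar d)+\sum_hL_{i_h}Q_h\sum_{j\ge h+K}e^{-\delta(j-h)}\le(1+\delta)A(\bar d),$$
since $L_{i_h}Q_h$ is the term of $i_h$ in $A(\bar d)$.

*Step 4: the algorithm.* Round every charge up to a multiple of $\delta a/(2n)$. A script has at most $2n$ moves, so its total charge grows by at most $\delta a$. For each state and each rounded total of at most $(1+\epsilon)a$, compute a cheapest partial script by dynamic programming. There are $O(n^{K+1}(1+\bar Y/\delta))$ states and $O(n/\delta)$ totals.

For each attainable final value of $Y$, put the design of a cheapest complete script into $\mathcal D(a)$. By Step 2, its internal loss is at most $(1+\epsilon)a$. By (8) and Step 3, the script of $\bar d$ is among those considered. Hence some member $d'$ has $Y(d')=Y(\bar d)$ and $C(d')\le C(\bar d)$, and so $E(d')\le E(\bar d)$. Together with (8), this proves the lemma. ∎

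## Appendix II: Proofs for Section IV

### A. Proof of Lemma 4

(a) Let $U_g$ be the least number $\tau\gamma^j$, $j\ge0$, that is at least $L_g$. In reverse topological order, let $U_v$ be the least such number that is at least $\gamma(A_v+Q_vM_v)$. Let $h_v\le m$ be the largest number of links on a path from $v$ to $g$. We claim that
$$U_v\le\gamma^{2h_v+1}(V_v+\tau).$$
This holds at $g$. For a link $v$, induction and $Q_v\le1$ give
$$U_v\le\max\{\tau,\gamma^2(A_v+Q_vM_v)\}\le\gamma^{2h_v+1}(V_v+\tau).$$
Since $V_v\le\Lambda$, all labels lie in $\mathcal U$. Since $V_v\le\ell$ at the entry links, the labeling is admissible.

(b) We have $V_g\le bU_g$. Inductively, $V_v\le A_v+bQ_vM_v\le bU_v$. ∎

### B. Proof of Proposition 2

Fix a link $v$ and $U,M\in\mathcal U$. For each $a\in\{U/J,\dots,(J-1)U/J\}$ and each member of $\mathcal D_v(a)$, top up by the least amount that makes $QM\le U-a$. Let $H_v(U,M)$ be the lowest cost obtained. The corresponding design satisfies
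$$A/(1+\epsilon)+QM\le U. \tag{9}$$

Minimize $\sum_vH_v(U_v,M'_v)$ over admissible labelings and variables $M'_v\in\mathcal U$, subject to $M'_v\ge U_u$ for $u\in\mathrm{Succ}(v)$. Each vertex of $\mathcal H$ has at most $|\mathcal U|^2$ possible assignments. Each objective term concerns one vertex, and each constraint concerns one vertex or one edge. Dynamic programming over a tree decomposition, found using [14], thus solves the problem in polynomial time. By (9) and Lemma 4(b), the resulting design has loss at most $(1+\epsilon)^3\ell$.

To bound its cost, take an optimal design and the labeling from Lemma 4(a). For a link $v$, let $a$ be the least positive multiple of $U_v/J$ with $a\ge A_v$. Then
$$U_v-a\ge U_v/\gamma-A_v\ge Q_vM_v>0,$$
so this $a$ was considered. Lemma 3 supplies $d'\in\mathcal D_v(a)$ with $Y(d')\le Y_v$ and $E(d')\le E_v$. Topping it up to total protection $Y_v$ gives breach probability $Q_v$, at a total cost of $E(d')+\underline c_vY_v\le C_v$. Hence $H_v(U_v,M_v)\le C_v$, and the minimum is at most $B^*$. Rescaling $\epsilon$ completes the proof. ∎

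### C. Proof of Lemma 5

Let $s=e^{-C/\underline c}$. By (3), $A\ge sA^0$ and $sPM\le U-A$.

*Case 1: $U\ge A^0$.* Here $F(U)=0$, and
$$s^\alpha PM\le s^{\alpha-1}(U-sA^0)=s^{\alpha-1}(U-A^0)+s^{\alpha-1}(1-s)A^0\le U-A^0+\mu A^0=\phi(U).$$
Taking logarithms gives (4).

*Case 2: $U<A^0$.* Put $t=A/U$, so that $s\le t<1$. Keep the order of the design and multiply all its investments by $\lambda\in[0,1]$. The internal loss is continuous in $\lambda$. It is at least $A^0$ at $\lambda=0$ and equals $A$ at $\lambda=1$, so it equals $U$ for some $\lambda$. The protection removed is at most $(1-\lambda)C/\underline c$, and therefore $U\le e^{(1-\lambda)C/\underline c}A$. This gives
$$F(U)\le\lambda C\le C+\underline c\ln t. \tag{10}$$
Since $\alpha\ge2$ and $s\le t$, we also have
$$s^{\alpha-1}t\,PM\le s^{\alpha-2}t(1-t)U\le t^{\alpha-1}(1-t)U\le\mu U=\phi(U).$$
Consequently
$$\underline c\left[\ln\frac{PM}{\phi(U)}\right]_+\le(\alpha-1)C-\underline c\ln t, \tag{11}$$
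where we used that the right side is nonnegative. Adding (10) and (11) gives (4). ∎

### D. Proof of Proposition 3

*Running time.* Step 1 is polynomial by Lemma 3. In (5), each variable $Z$ has a range $z_0<\dots<z_k$ of polynomial size, and admissibility only restricts these ranges. Represent $Z$ by the Boolean variables $[Z\ge z_j]$, $1\le j\le k$, with implications $[Z\ge z_{j+1}]\Rightarrow[Z\ge z_j]$. Every function of $Z$ is affine in these variables, so the objective is affine.

Each constraint has the form $W\ge\psi(U)$ with $\psi$ increasing. It is equivalent to the implications $[U\ge z]\Rightarrow[W\ge\psi(z)]$ for all $z$ in the range of $U$. (For the smallest $z$, this just restricts the range of $W$.) Minimizing an affine function of Boolean variables subject to implications is the minimum-weight closure problem, which is solved by one minimum cut [12].

*Cost.* Since $C=E+\underline cY$, Lemma 3 gives $\hat F_v\le F_v$. Take an optimal design and the labeling from Lemma 4(a), and put $W_v=\max\{P_vM_v,\phi_v(U_v)\}$. This is feasible for (5). By Lemma 5, its objective value is at most $\alpha\sum_vC_v=\alpha B^*$. The cost of the returned design equals the optimal value of (5).

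*Loss.* On each link, the returned design satisfies
$$A_v\le(1+\epsilon)\min\{U_v,A_v^0\},\qquad Q_vM_v\le P_vM_v\frac{\phi_v(U_v)}{W_v}\le\phi_v(U_v).$$
With $b=(1+\epsilon)/(1-\mu)$, the definition of $\phi_v$ gives $A_v/b+Q_vM_v\le U_v$. Lemma 4(b) now yields the claimed bound. ∎

## Appendix III: Proofs for Section V

Both reductions turn a directed acyclic graph $\Gamma$ into an attack graph in the same way.

- Each vertex $v$ becomes a link with two nodes, $w_v$ and $f_v$. This link has an edge to the target, whose loss is $L_g=1$.
- An entry node $s_v$, with zero loss, has an edge to link $v$.
- Each arc $u\to v$ becomes a node $t_{uv}$, with an edge from link $u$ and an edge to link $v$.

The nodes $s_v$ and $t_{uv}$ are links by themselves. All nodes other than the $f_v$ have sensitivity $1$.

### A. Proof of Proposition 4

Let $\Gamma_0$ be an undirected graph. Fix an integer $k\ge4$ with
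$$\alpha\cdot\frac{k+2}{k-3}\cdot\frac k{k-1}\le\alpha'.$$
The graph $\Gamma$ has vertices $(a,j)$, where $a$ is a vertex of $\Gamma_0$ and $1\le j\le k$. It has an arc $(a,j)\to(a',j')$ whenever $aa'$ is an edge and $j<j'$.

A vertex cover of $\Gamma_0$ gives a cover of $\Gamma$ that is $k$ times as large. Conversely, let $S$ cover $\Gamma$. The vertices with at least $k-1$ copies in $S$ cover $\Gamma_0$. Indeed, if two adjacent vertices each had two copies outside $S$, we could select one copy of each with different second coordinates, giving an uncovered arc. This cover of $\Gamma_0$ has size at most $|S|/(k-1)$.

For $v=(a,j)$, put $\kappa_v=k^j$, and give $f_v$ this sensitivity. Along every arc $u\to v$ we have $\kappa_v\ge k\kappa_u$. Let $\Omega=2^D$ and $\ell=3$, and use the following attributes.

| Node | $p$ | $L$ |
|---|---|---|
| $s_v$ | $\Omega^{-\kappa_v}$ | $0$ |
| $w_v$ | $\Omega^{-\kappa_v}$ | $\Omega^{2\kappa_v}$ |
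| $f_v$ | $1$ | $\Omega^{2\kappa_v}$ |
| $t_{uv}$ | $\Omega^{3\kappa_u-\kappa_v}$ | $0$ |

The input length $N$ is at most $D$ times a polynomial in the size of $\Gamma_0$. We can therefore choose a polynomially bounded $D\ge3$ with $3\cdot2^{N^{1-\epsilon}}\le\Omega$. We measure investments in units of $\ln\Omega$.

*From a cover to a design.* Let $S$ cover $\Gamma$. For $v\in S$, put $f_v$ first and invest $1+2/k$ units in it. For $v\notin S$, put $w_v$ first. Make no other investments. The loss from entry $s_v$ is $z_v=\Omega^{-\kappa_v}V_v$. The largest value among the successors of link $u$ is
$$M_u=\max\{1,\ \Omega^{3\kappa_u}z_v:\ u\to v\}.$$

We show, in reverse topological order, that $z_u\le\Omega^{-\kappa_u/k}$ for $u\in S$ and $z_u\le3$ otherwise. If $u\in S$, then $M_u\le3\Omega^{3\kappa_u}$, so
$$z_u=\Omega^{-\kappa_u(1+2/k)}\big(\Omega^{\kappa_u}+1+\Omega^{-2\kappa_u}M_u\big)\le5\,\Omega^{-2\kappa_u/k}\le\Omega^{-\kappa_u/k}.$$
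If $u\notin S$, every out-neighbor $v$ lies in $S$, so $z_v\le\Omega^{-\kappa_v/k}\le\Omega^{-\kappa_u}$. Thus $M_u\le\Omega^{2\kappa_u}$ and $z_u=2+\Omega^{-2\kappa_u}M_u\le3$. Hence $B^*\le(1+2/k)|S|$ units.

*From a design to a cover.* Consider a design of loss at most $\Omega$ and cost $X$ units. Let $X_u$ be its total investment in $s_u$, $w_u$, $f_u$, and the nodes $t_{uv}$ of arcs leaving $u$. Then $\sum_uX_u=X$.

Suppose an arc $u\to v$ has $X_u,X_v<1-2/k$. An attack through $s_u$, link $u$, and $t_{uv}$ reaches link $v$ with probability at least $\Omega^{\kappa_u-\kappa_v-\kappa_uX_u}$. Whichever node is first in link $v$ has $qL\ge\Omega^{\kappa_v-1}$. The loss is therefore at least
$$\Omega^{\kappa_u(1-X_u)-1}>\Omega^{2\kappa_u/k-1}\ge\Omega,$$
a contradiction. So $\{v:X_v\ge1-2/k\}$ covers $\Gamma$. Evaluating each $X_v$ to within $1/(2k)$, we can find a superset of this set of size at most $X/(1-3/k)$.

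Finally, let $\mathrm{vc}$ be the minimum size of a vertex cover of $\Gamma_0$. The assumed algorithm returns a design of loss at most $\Omega$ and cost at most $\alpha(1+2/k)k\cdot\mathrm{vc}$ units. From it we obtain a cover of $\Gamma_0$ of size at most $\alpha'\cdot\mathrm{vc}$. ∎

### B. Proof of Proposition 5

Let $\Gamma$ be an instance of DAG Vertex Deletion, with vertices $1,\dots,n$ numbered so that $u<v$ along every arc $u\to v$. Put
$$\theta=\frac1{4k^2},\qquad\lambda_v=\theta^{\,n+2-v},\qquad\xi=\frac{\lambda_1}{8n},\qquad\ell=1.$$
Then $\lambda_1\le\lambda_v\le\theta^2$, and $\lambda_u\le\theta\lambda_v$ along every arc. Give $f_v$ sensitivity $k\lambda_v/\xi\geq 1$, and use the following attributes.

| Node | $p$ | $pL$ |
|---|---|---|
| $s_v$ | $1/(1+(k-1)\lambda_v)$ | $0$ |
| $w_v$ | $\theta$ | $1-\theta+(1-k\theta)\lambda_v$ |
| $f_v$ | $1$ | $k\lambda_v$ |
| $t_{uv}$ | $\lambda_u/(\theta\lambda_v)$ | $1-p$ |

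The instance has polynomial bit length. We measure investments in units of $\xi$.

First consider a design that invests $x_v$ units in each $f_v$ and nothing elsewhere. Write
$$V_v=1+\lambda_vz_v,\qquad Z_u=\max\{0,\ z_v:\ u\to v\}.$$
The loss is at most $1$ exactly when all $z_v\le k-1$. The largest value among the successors of link $v$ is $1+\lambda_vZ_v/\theta$. If $w_v$ is first, then
$$V_v=1+\lambda_v(1+Z_v)-\theta\big(1-e^{-k\lambda_vx_v}\big)\big(1+k\lambda_v+\lambda_vZ_v/\theta\big). \tag{12}$$
If $f_v$ is first, then
$$V_v=e^{-k\lambda_vx_v}\big(1+\lambda_v(1+Z_v+k-k\theta)\big). \tag{13}$$

*From a deletion set to a design.* Let $S$ meet every $k$-vertex path. For $v\in S$, put $f_v$ first and set $x_v=2$. Otherwise put $w_v$ first and set $x_v=0$. We argue in reverse topological order, with $Z_v\le k-1$ by induction.

For $v\in S$, (13) gives $V_v\le e^{-2k\lambda_v}(1+2k\lambda_v)\le1$, so $z_v\le0$. For $v\notin S$, (12) gives $z_v=1+Z_v$. This is the largest number of vertices on a path that starts at $v$ and avoids $S$, which is at most $k-1$. Hence $B^*\le2|S|$ units.

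*From a design to a deletion set.* Consider any design of loss at most $1$ and cost $X$ units. We find a deletion set of size at most $4X$. If $X\ge n$, take all vertices.

Otherwise, withdraw all investments outside the $f_v$. The loss is then at most $e^{n\xi}\le1+\lambda_1/4$, so
$$V_v\le(1+\lambda_1/4)\big(1+(k-1)\lambda_v\big)\le1+(k-\tfrac12)\lambda_v .$$
Thus $z_v\le k-\frac12$ for all $v$. In particular, the last factors in (12) and (13) are at most $2$.

Suppose $x_v\le1/4$. Using $1-e^{-y}\le y$, equation (12) gives $z_v\ge1+Z_v-k\theta/2$, and equation (13) gives $z_v\ge1+Z_v+k-k\theta-k/2\ge1+Z_v$. If a $k$-vertex path had $x_v\le1/4$ throughout, its first vertex would satisfy
$$z_v\ge k(1-k\theta/2)=k-\tfrac18,$$
a contradiction. Hence $\{v:x_v>1/4\}$ is a deletion set, and its size is at most $4X$.

An $(\alpha,1)$-approximation returns a design of loss at most $1$ with $X\le2\alpha|S|$ for an optimal deletion set $S$. The deletion set obtained from it has size at most $8\alpha|S|$. ∎
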